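\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{The Exact Price of Sparsity in Any Dimension,\\ or the Optimality of Hodges' Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeb and P\"otscher (2008) showed that, with a fixed number of regressors, the maximal scaled risk of a sparse estimator tends to the supremum of the loss function. We determine how large this risk has to be. In the normal linear model of any dimension, consider the estimators that include an irrelevant regressor with probability at most $\alpha$. Their minimax mean squared error is, to first order, $1-\alpha$ times the squared half-diagonal of the smallest level $1-\alpha$ confidence rectangle centered at the least squares estimator. The result comes with a finite-sample error bound, and the lower bound extends to every monotone norm. For $\alpha\to0$, a coordinatewise Hodges estimator is therefore asymptotically minimax among these estimators. A condition on the design is needed, for which control of either end of the spectrum of the least squares correlation matrix suffices. We show that the condition cannot be omitted, but that it becomes unnecessary if wrong signs also count as errors. For fixed dimension and pointwise sparsity we give a quantitative form of the theorem of Leeb and P\"otscher under their assumptions, with a constant that is sharp for normal errors.

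\textit{AMS 2020 Subject Classifications}: Primary 62C20, 62J07; secondary 62J15, 60G15

\textit{Key words and phrases}: sparsity, Hodges' estimator, hard-thresholding, minimax risk, familywise error rate, simultaneous confidence intervals, Gaussian isoperimetry, lattice prior
\end{abstract}

\section{Introduction}

Many estimators in current use set some regression coefficients exactly to zero. Thresholding rules, the SCAD estimator of Fan and Li (2001), and least squares after model selection can all be tuned so that irrelevant regressors are discarded with probability close to one. Leeb and P\"otscher (2008, Theorem 2.1) proved that this sparsity always has a cost: the maximal scaled risk converges to the supremum of the loss function, as it does for Hodges' estimator. Yang (2005) obtained a related result for consistent model selection, and P\"otscher (2009) one for confidence sets. Particular sparse estimators are analyzed in P\"otscher and Leeb (2009) and in Wu and Zhou (2019). The theorem of Leeb and P\"otscher rests on contiguity and is qualitative. It does not say how fast the risk grows, how it depends on the number of regressors and their correlation, or which sparse estimator suffers least.

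Parts of these questions have been answered. For one parameter, two-point arguments show that doing very well at a single point costs a logarithmic factor elsewhere; see Brown and Low (1996) and, for general losses, Duchi and Ruan (2021). For two nested models, van der Pas and Gr\"unwald (2018) obtain strong consistency at the cost of a factor $\log\log n$. The closest result for many parameters that we know of is due to Song and Cheng (2018, Theorems 2.2 and 3.2). They consider vectors of length $k$ with $s$ nonzero entries, under the identity design or a design with independent standard normal entries. They show that avoiding false inclusions forces a scaled risk of order $s\log k$, with an unspecified constant.\footnote{For $s/k\to0$ they also find the sharp exponent in the trade-off between risk and the expected number of false inclusions.} For correlated statistics, Meinshausen, Maathuis and B\"uhlmann (2011) compare a permutation procedure with the best single-step threshold, and Freyberger and Rai (2018) study the optimal choice of a confidence rectangle. Such results do not bound the risk of an arbitrary sparse estimator. An estimator may proceed stepwise or estimate the number of zeros. It may also use the coordinates that appear to be zero to estimate the noise in the others, and then remove that noise.

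We show that, for a wide class of designs in any dimension, none of these devices reduces the maximal risk to first order. The minimax risk under a bound $\alpha$ on the probability of a false inclusion is determined, constant included, by the smallest confidence rectangle around the least squares estimator. Under moderate collinearity its ratio to the risk of least squares is asymptotically
\[
2(1-\alpha)\Big(\log\frac1\alpha+\sum_{i=1}^kp_i\log\frac1{p_i}\Big),
\]
where $p_i$ is the share of the $i$-th coefficient in the total least squares variance. In growing dimension the ratio thus diverges even for fixed $\alpha$, unless the variance is concentrated on few coefficients. Under strong collinearity this formula can fail while the rectangle still gives the right answer.

The difficulty in the proof is that sparsity constrains the estimator only on the coordinate hyperplanes. A least favorable prior must produce many exact zeros without revealing the noise. We achieve this by restricting a normal prior to a fine lattice. That normal noise hides a fine lattice is an idea from lattice cryptography (Micciancio and Regev (2007), Peikert (2010)).

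Section 2 contains the main theorem and its proof. It closes with a more elementary companion result for fixed dimension, pointwise sparsity and non-normal errors, which contains the theorem of Leeb and P\"otscher. Section 3 evaluates the risk for three types of designs. The last of them shows that some condition on the design is indispensable.

\section{Exact Risk Behavior of Sparse Estimators}

Let $y\sim N(X\theta,I_n)$, where $\theta\in\R^k$ and $X$ is a nonstochastic $n\times k$ matrix of rank $k$. Put $\Sigma=(X'X/n)^{-1}$ and $\sigma=(\sigma_1,\dots,\sigma_k)'$ with $\sigma_i=\Sigma_{ii}^{1/2}$, and let $C$ be the correlation matrix of $\Sigma$. The Euclidean norm is written $|\cdot|$. The scaled least squares error $U=n^{1/2}(\hat\theta_{LS}-\theta)$ is $N(0,\Sigma)$, so the benchmark risk is $E|U|^2=|\sigma|^2=\trace(\Sigma)$. We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The letter $K$ denotes universal constants that may change from line to line.

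Estimators may be randomized. For $0<\alpha\le1/2$, let $\mathcal S_\alpha$ be the class of estimators satisfying
\begin{equation}
P_\theta\big(\hat\theta_i\ne0\text{ for some $i$ with }\theta_i=0\big)\le\alpha\qquad\text{for all }\theta\in\R^k. \label{sparse}
\end{equation}
[For $\alpha\to0$ this is the sparsity condition of Leeb and P\"otscher imposed along every sequence of parameters, as is natural when $k$ varies with $n$. Their weaker pointwise condition is treated in Theorem~\ref{pointwise}.] The subclass $\mathcal S^\pm_\alpha$ consists of the estimators for which, at every $\theta$, the probability that $\hat\theta_i\neq0$ and $\hat\theta_i\theta_i\le0$ for some $i$ is at most $\alpha$. Let $R_\alpha$ and $R_\alpha^\pm$ be the infima of $\sup_\theta E_\theta\,n|\hat\theta-\theta|^2$ over the two classes.

Let $\|\cdot\|$ be a monotone norm, meaning that $\|x\|\le\|z\|$ whenever $|x_i|\le|z_i|$ for all $i$. Define
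\[
\mathcal C_\alpha=\{c\in\R^k:P(|U_i|\le c_i\text{ for all }i)\ge1-\alpha\},\qquad
B=\min_{c\in\mathcal C_\alpha}\|c\|,\qquad t=B/\|\sigma\|.
\]
The set $\mathcal C_\alpha$ is closed, and it is convex because the normal law is log-concave. Each of its points satisfies $c_i/\sigma_i\ge\Phi^{-1}(1-\alpha/2)>1/2$, and so $t$ obeys the same bound. For a minimizer $c$, the coordinatewise Hodges estimator
\[
\hat\theta_{H,i}=\hat\theta_{LS,i}\,\one(n^{1/2}|\hat\theta_{LS,i}|>c_i)
\]
belongs to $\mathcal S_\alpha^\pm$ and satisfies
\begin{equation}
\|n^{1/2}(\hat\theta_H-\theta)\|\le B+\|U\|. \label{hodges}
\end{equation}

The error term below involves one more quantity. For a partition of $\{1,\dots,k\}$ into $J$ classes $N$, let $\delta^2\in(0,1]$ be the smallest eigenvalue found among the principal submatrices $C_N$. Put
\[
\kappa=\min_{\text{partitions}}\big\{1+\log(J/\delta)+\alpha/\delta\big\}.
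\]

\begin{theorem}\label{main}
There is a universal constant $K$ such that the following holds for all $n$, $k$, $X$, all $0<\alpha\le1/2$ and all monotone norms. Put $\eps=(\kappa/t^2)^{1/6}$. Every $\hat\theta\in\mathcal S_\alpha$ satisfies
\begin{equation}
\sup_{\theta\in\R^k}E_\theta\min\big\{B,\|n^{1/2}(\hat\theta-\theta)\|\big\}\ge(1-\alpha-K\eps)B. \label{lower}
\end{equation}
If the norm is Euclidean, then
\begin{equation}
\big|R_\alpha/B^2-(1-\alpha)\big|\le K\eps. \label{exact}
\end{equation}
Both statements hold for $\mathcal S_\alpha^\pm$ and $R_\alpha^\pm$ with $\kappa$ replaced by $1$.
\end{theorem}

By Markov's inequality, (\ref{lower}) gives, for every nondecreasing $l\ge0$ and every $0<\rho<1$,
\[
\sup_\theta E_\theta\,l\big(\|n^{1/2}(\hat\theta-\theta)\|\big)\ge\Big(1-\frac{\alpha+K\eps}{1-\rho}\Big)\,l(\rho B).
\]
Suppose that $\alpha\to0$ and $\kappa=o(t^2)$ along some sequence of problems, and fix $p,q\in[1,\infty)$. For the $\ell_p$ norm we have $E\|U\|^q=O(\|\sigma\|^q)=o(B^q)$. The last display and (\ref{hodges}) then show that the minimax risk over $\mathcal S_\alpha$ for the loss $\|\cdot\|^q$ is $(1+o(1))B^q$, and that $\hat\theta_H$ attains it.

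The trivial partition gives $\kappa\le K\lambda_{\min}(C)^{-1/2}$. We shall see in Section 3 that also $\kappa\le K(1+\log\lambda_{\max}(C))$. For $\alpha\to0$, the requirement $\kappa=o(t^2)$ therefore holds, whatever the growth of $k$, if \emph{either} $\lambda_{\min}(C)$ is bounded away from zero \emph{or} $\lambda_{\max}(C)$ is bounded. The partition into singletons shows that it holds for every design if $\log k=o(\log(1/\alpha))$.

The proof uses two classical facts. By Anderson's (1955) inequality, if $\Omega_1\le\Omega_2$, then $N(0,\Omega_1)$ gives each symmetric convex set at least as much mass as $N(0,\Omega_2)$ does. By the isoperimetric inequality (Borell (1975), Sudakov and Tsirelson (1978)), if a set has standard normal measure $\Phi(x)$, then its open $h$-neighborhood has measure at least $\Phi(x+h)$. We also need the following lemma, whose part (a) is a routine consequence of isoperimetry.

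\begin{lemma}\label{gauss}
Let $V$ be a centered normal vector with variances in $(0,1]$, and put $p(z)=P(V_i>z_i\text{ for some }i)$.

(a) If $p(z)<1$ and $D>0$, then $p(z+D\one)\le e^{-D^2/4}\,p(z)/(1-p(z))$.

(b) If $z_i\ge\zeta>0$ for all $i$, and $h>0$, then
\[
p(z)\le\Big(1+\frac1{\zeta h}\Big)P(|V_i-z_i|<h\text{ for some }i).
\]

(c) Let $z_i\ge0$ for all $i$. Let $\chi_i$ be Bernoulli variables with means $q_i>0$, independent of each other and of $V$. For $0<\eps<1$ put $\Delta_i=\{2\log(1/(\eps^2q_i))\}^{1/2}$. Then
\[
p(z+2\Delta)\le(1+\eps)^2P(\chi_i=1\text{ and }V_i>z_i\text{ for some }i).
\]
\end{lemma}

\textbf{Proof of Lemma \ref{gauss}:} Write $V_i=a_i'g$ with $g$ standard normal and $0<|a_i|\le1$. We use twice that $1/(1-e^{-x})\le1+1/x$ for $x>0$.

(a) If $p(z)=\bar\Phi(x)$, isoperimetry gives $p(z+D\one)\le\bar\Phi(x+D)$. The derivative of $\log(\Phi/\bar\Phi)$ at $u$ is $\phi(u)/\Phi(u)+\phi(u)/\bar\Phi(u)\ge|u|$. The claim follows from $\int_x^{x+D}|u|\,du\ge D^2/4$.

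(b) For a nonempty set $T$ of indices, let $G_T$ be the set of $g$ for which $V_i>z_i$ when $i\in T$ and $V_i<z_i$ when $i\notin T$. These sets are disjoint, and their probabilities add up to $p(z)$. Let $F_T$ be the part of $G_T$ on which $|V_i-z_i|\ge h$ for all $i$. The open $h$-neighborhood of $F_T$ lies in $G_T$. If $G_T$ is nonempty, then $P(G_T)=\bar\Phi(x)$ for some $x\ge\zeta$, and isoperimetry yields
\[
P(F_T)\le\bar\Phi(x+h)\le e^{-xh}\bar\Phi(x)\le e^{-\zeta h}P(G_T).
\]
Hence $\sum_TP(G_T\setminus F_T)\ge(1-e^{-\zeta h})p(z)$, which proves (b).

(c) Put $M=1/\eps$ and $Y_s=\sum_jq_j\one(V_j>z_j+s)$, and consider the events
\[
A_i=\{Y_0\le M,\ V_i>z_i+2\Delta_i\},\qquad A_i^*=\{Y_{\Delta_i}\le M,\ V_i>z_i+\Delta_i\}.
\]
The translation $g\mapsto g^*=g-\Delta_ia_i/|a_i|$ changes each $V_j$ by at most $\Delta_i$, so it maps $A_i$ into $A_i^*$. On $A_i$ we have $a_i'g^*>0$ and thus $|g|^2\ge|g^*|^2+\Delta_i^2$. It follows that $P(A_i)\le\eps^2q_iP(A_i^*)$. Moreover,
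\[
\sum_iq_i\one(A_i^*)\le\min(M,Y_0).
\]
Indeed, if $j$ has the smallest $\Delta_j$ among the indices whose event occurs, the sum is at most $Y_{\Delta_j}$, which exceeds neither $M$ nor $Y_0$. Consequently,
\begin{align*}
p(z+2\Delta)&\le P(Y_0>M)+\eps^2E\min(M,Y_0)\le(1+\eps)E\min(1,Y_0/M)\\
&\le(1+\eps)\frac{E(1-e^{-Y_0})}{1-e^{-M}}\le(1+\eps)^2E(1-e^{-Y_0}),
\end{align*}
where the third step uses concavity. Given $V$, the event on the right-hand side of (c) has probability at least $1-e^{-Y_0}$. \done

\textbf{Proof of Theorem \ref{main}:} Steps 1--5 prove the lower bounds for $\mathcal S_\alpha$. They are trivial for $\eps>1/10$, so let $\eps\le1/10$. Fix a partition attaining $\kappa$. The definition of $\eps$ gives
\begin{equation}
\kappa^{1/2}/\eps=\eps^2t,\qquad \kappa+\log(1/\eps)\le2\kappa/\eps^2=2\eps^4t^2. \label{scale}
\end{equation}

\emph{Step 1: Weights and prior.} Put $\mu_i=n^{1/2}\theta_i/\sigma_i$ and $Z_i=n^{1/2}\hat\theta_{LS,i}/\sigma_i$, so that $Z\sim N(\mu,C)$. Let $S=\{i:\hat\theta_i>0\}$. By sufficiency, the conditional law of $S$ given $Z$ does not depend on $\mu$.

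Let $c\in\mathcal C_\alpha$ have norm $B$. Separating $\mathcal C_\alpha$ from the open ball of radius $B$, we find a vector $v$ with $v'x\le\|x\|$ for all $x$ and $v'x\ge B$ on $\mathcal C_\alpha$. Then $v'c=B$. Also $v_i\ge0$, because increasing a coordinate does not lead out of $\mathcal C_\alpha$. Put $b_i=c_i/\sigma_i$ and $w_i=v_i\sigma_i/\|\sigma\|$. Then $\sum_iw_i\le1$ and $\sum_iw_ib_i=t$. With $W\sim N(0,C)$, every nonrandom $\tilde b$ satisfies
\begin{equation}
P(|W_i|\le\tilde b_i\text{ for all }i)\ge1-\alpha\quad\Longrightarrow\quad\sum_iw_i\tilde b_i\ge\sum_iw_ib_i. \label{optimal}
\end{equation}

Give $\mu$ the prior $N(\bar\mu,(\eps^{-1}-1)C)$, where $\bar\mu=(1-2\eps)b$. From now on $P$ and $E$ refer to the resulting joint law. Then $Z\sim N(\bar\mu,C/\eps)$, and the posterior is $N(m,(1-\eps)C)$ with $m=\bar\mu+(1-\eps)(Z-\bar\mu)$. In particular,
\begin{equation}
\max\big\{E|\mu_i-\bar\mu_i|,\ E|m_i-\bar\mu_i|\big\}\le\eps^{-1/2}\le\eps^2t. \label{spread}
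\end{equation}
Our aim is to show that
\begin{equation}
E\sum_{i\in S}w_ib_i\le(\alpha+K\eps)\,t. \label{core}
\end{equation}

\emph{Step 2: Passing to a lattice.} Fix a class $N$ of the partition and put $u_i=1+b_i/\delta$. Since $C_N\ge\delta^2I$, Anderson's inequality gives $\prod_{i\in N}(1-2\bar\Phi(b_i/\delta))\ge1-\alpha$. Taking logarithms and using $-\log(1-\alpha)\le2\alpha$, we get $\sum_{i\in N}\bar\Phi(b_i/\delta)\le\alpha$. As $\bar\Phi(x)\ge\phi(x+1)$ for $x\ge0$,
\begin{equation}
\sum_{i\in N}e^{-u_i^2/2}\le3\alpha. \label{kraft}
\end{equation}
Let $d=\eps\delta$ and $\eta_i=\eps d/u_i$, and let $\phi_d$ be the $N(0,d^2)$ density. By Poisson summation, the function $\vartheta_i(x)=\sum_{j\in\mathbb Z}\eta_i\phi_d(j\eta_i-x)$ satisfies
\[
|\vartheta_i(x)-1|\le2\sum_{j\ge1}e^{-2\pi^2j^2u_i^2/\eps^2}\le\eps^2e^{-u_i^2/2}=:e_i .
\]
By (\ref{kraft}), $\sum_{i\in N}e_i\le3\eps^2/2$, and therefore
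\begin{equation}
\prod_{i\in N}\frac{1+e_i}{1-e_i}\le(1-3\eps^2/2)^{-2}\le1+\eps. \label{ratio}
\end{equation}

Let $\lambda$ be the product measure on $\R^k$ whose $i$-th factor puts mass $\eta_i$ on each point of $\eta_i\mathbb Z$ if $i\in N$, and is Lebesgue measure otherwise. Let $\varphi$ be an $N(a,\Omega)$ density with $\Omega_N\ge d^2I$. Its marginal density on $N$ equals $E\prod_{i\in N}\phi_d(x_i-\xi_i)$, where $\xi\sim N(a_N,\Omega_N-d^2I)$. Summing over the lattice gives, for $T\subseteq N$,
\begin{align}
\int\varphi\,d\lambda&=E\prod_{i\in N}\vartheta_i(\xi_i), \label{mass}\\
\int\one(x_i=0\text{ for some }i\in T)\,\varphi(x)\,\lambda(dx)
&=E\Big[\prod_{i\in N}\vartheta_i(\xi_i)\Big\{1-\prod_{i\in T}\Big(1-\frac{\eta_i\phi_d(\xi_i)}{\vartheta_i(\xi_i)}\Big)\Big\}\Big]. \label{zeros}
\end{align}

Now multiply (\ref{sparse}) by the prior density $\pi(\mu)$ and integrate with respect to $\lambda$. Prior times likelihood equals marginal times posterior at every point, in particular on the support of $\lambda$. Tonelli's theorem therefore gives
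\begin{equation}
E\int\one(x_i=0\text{ for some }i\in S\cap N)\,\pi(x\mid Z)\,\lambda(dx)\le\alpha\int\pi\,d\lambda. \label{bayes}
\end{equation}
Here $(Z,S)$ still has the law of Step 1, which does not depend on $N$.

Define
\[
\zeta=(1+\alpha/\delta)^{1/2}/\eps,\qquad h=d\zeta,\qquad q_i=\tfrac12\eta_i\phi_d(h)=\frac{\eps\phi(\zeta)}{2u_i},\qquad\Gamma=(1-\eps)C_N-d^2I .
\]
We have $\Gamma\ge(1-\eps-\eps^2)C_N\ge(1-\eps)^2C_N$, and the diagonal entries of $\Gamma$ are at most one. Let $V\sim N(0,\Gamma)$ and $\chi_i\sim\text{Bernoulli}(q_i)$, $i\in N$, be independent of each other and of $(Z,S)$. Apply (\ref{mass}) to the right-hand side of (\ref{bayes}), and apply (\ref{zeros}) with $\xi=m_N-V$ to the left-hand side. Since $\eta_i\phi_d(x)/\vartheta_i(x)\ge q_i\one(|x|<h)$, we obtain from (\ref{ratio}) that
\begin{equation}
P(\chi_i=1\text{ and }|V_i-m_i|<h\text{ for some }i\in S\cap N)\le(1+\eps)\alpha. \label{slab}
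\end{equation}

\emph{Step 3: From slabs to half-spaces.} Let $S'=\{i\in S:m_i\ge\zeta\}$, take $\Delta_i$ as in Lemma~\ref{gauss}(c), and put
\[
f_N=P(V_i>m_i+2\Delta_i\text{ for some }i\in S'\cap N\mid Z,S).
\]
Apply part (c) of the lemma conditionally on $(Z,S)$. Then apply part (b), conditionally on $(Z,S,\chi)$, to the indices $i\in S'\cap N$ with $\chi_i=1$. Since $\zeta h=(\delta+\alpha)/\eps$, inequality (\ref{slab}) yields
\begin{equation}
Ef_N\le\alpha_1:=(1+\eps)^3\Big(1+\frac\eps{\delta+\alpha}\Big)\alpha\le\min\{\alpha+3\eps,\ 2\alpha/\delta\}. \label{half}
\end{equation}
Next we bound the shifts. We have $\Delta_i^2=\zeta^2+2\log(2\sqrt{2\pi}\,u_i/\eps^3)$, where $u_i\le3b_i/\delta$ and $\log b_i\le2\log(1/\eps)+\eps^4b_i^2$. Put $D=2\{\log(8J/(\eps\delta))\}^{1/2}$. Then (\ref{scale}) shows that
\begin{equation}
\zeta\le\eps^2t,\qquad \Delta_i\le K\eps^2(t+b_i),\qquad D\le K\eps^2t. \label{shifts}
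\end{equation}

\emph{Step 4: A competing rectangle.} Call the class $N$ good if $f_N\le\alpha_1/(\alpha_1+\eps)$. This is an event determined by $(Z,S)$. By Markov's inequality, a given class fails to be good with probability at most $\alpha+4\eps$. Let $G$ be the union of the sets $S'\cap N$ over the good classes. Fix the value of $(Z,S)$ and define
\[
\tilde b_i=\frac{m_i+2\Delta_i+D}{1-\eps}\quad(i\in G),\qquad\tilde b_i=b_i+D\quad(i\notin G).
\]
For a good class, $f_N/(1-f_N)\le\alpha_1/\eps\le2\alpha/(\eps\delta)$. By Lemma~\ref{gauss}(a) and symmetry, the probability that $|V_i|>(1-\eps)\tilde b_i$ for some $i\in S'\cap N$ is at most $\alpha/(2J)$. By Anderson's inequality the same is true with $(1-\eps)W_i$ in place of $V_i$. Furthermore, Lemma~\ref{gauss}(a) applied to $(W,-W)$ shows that $|W_i|>b_i+D$ occurs for some $i$ with probability at most $\alpha/2$. Thus $\tilde b$ satisfies the hypothesis of (\ref{optimal}), and so $\sum_{i\in G}w_i(b_i-\tilde b_i)\le D$. Multiplying by $1-\eps$ and using $(1-\eps)b_i-\bar\mu_i=\eps b_i$, we arrive at
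\[
\eps\sum_{i\in G}w_ib_i\le2D+\sum_{i=1}^kw_i\big(2\Delta_i+|m_i-\bar\mu_i|\big).
\]
By (\ref{spread}) and (\ref{shifts}), the indices in $G$ contribute at most $K\eps t$ to the left-hand side of (\ref{core}). The classes that are not good contribute at most $(\alpha+4\eps)t$. For $i\in S\setminus S'$ we have $b_i/2\le\bar\mu_i\le\zeta+|m_i-\bar\mu_i|$, so these indices contribute at most $4\eps^2t$. This proves (\ref{core}).

\emph{Step 5: The risk.} For $i\notin S$ we have $n^{1/2}|\hat\theta_i-\theta_i|\ge\sigma_i\max(\mu_i,0)$. Monotonicity of the norm gives $\|x\|\ge\sum_iv_i|x_i|$. Hence
\[
\min\big\{B,\|n^{1/2}(\hat\theta-\theta)\|\big\}\ge\frac Bt\Big(t-\sum_{i\in S}w_ib_i-\sum_{i=1}^kw_i|\mu_i-b_i|\Big).
\]
By (\ref{spread}), the last sum has expectation at most $3\eps t$. Since maximal risk is at least average risk, (\ref{core}) implies (\ref{lower}). For the Euclidean norm necessarily $v=c/B$, that is, $w_i/t=\sigma_i^2b_i/B^2$. From $\max(\mu_i,0)^2\ge b_i^2-2b_i|\mu_i-b_i|$ we get
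\[
n|\hat\theta-\theta|^2\ge\frac{B^2}t\Big(t-\sum_{i\in S}w_ib_i-2\sum_{i=1}^kw_i|\mu_i-b_i|\Big),
\]
and the lower bound in (\ref{exact}) follows in the same way.

\emph{Step 6: Control of signs.} Let $\hat\theta\in\mathcal S^\pm_\alpha$ and $\eps=t^{-1/3}\le1/10$. Keep Step 1, take $N=\{1,\dots,k\}$, and put $V=m-\mu$. This vector is $N(0,(1-\eps)C)$ and independent of $(Z,S)$. If $V_i>m_i$ for some $i\in S$, the estimator has made a sign error. With $\zeta=\Delta_i=0$ we therefore have $Ef_N\le\alpha$ directly. Steps 4 and 5 now apply with $\alpha_1=\alpha$ and with $J$, $\delta$, $\kappa$ replaced by $1$.

\emph{Step 7: The upper bound.} Since $R_\alpha\le R^\pm_\alpha$ and $\kappa\ge1$, it is enough to treat $R^\pm_\alpha$ with $\eps=t^{-1/3}$. If $\eps>1/10$, the bound $R^\pm_\alpha\le(B+|\sigma|)^2\le9B^2$ from (\ref{hodges}) suffices. Otherwise put $D_0=2\{\log(2/\eps)\}^{1/2}$. By Lemma~\ref{gauss}(a), $c+D_0\sigma\in\mathcal C_{\eps\alpha}$. Use least squares with probability $(1-\eps)\alpha$, and otherwise use the Hodges estimator with thresholds $c+D_0\sigma$. This estimator lies in $\mathcal S_\alpha^\pm$. Because $|\sigma|=\eps^3B$, its risk is at most
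\[
|\sigma|^2+(1-\alpha+\eps)\big(B+(D_0+1)|\sigma|\big)^2\le(1-\alpha+K\eps)B^2 .
\]
This completes the proof. \done

We now turn to the setting of Leeb and P\"otscher (2008). There $k$ is fixed and $X'X/n\to Q>0$. The errors are independent and identically distributed with mean zero and variance one. Their density has an absolutely continuous derivative and finite positive Fisher information $\mathcal I$. Sparsity is required only pointwise. Here the usual change of measure between two points already gives the right constant.

\begin{theorem}\label{pointwise}
In this setting there is a sequence $\ell_n\to\infty$, depending only on the regressors and the error density, with the following property. Let $P_{n,0}(\hat\theta\ne0)\le\alpha_n$, where $0<\alpha_n\to0$, and put $L_n=\min\{\ell_n,\log(1/\alpha_n)\}$. Then for each $0<\rho<1$ and every loss function $l\ge0$,
\begin{equation}
\sup_\theta E_{n,\theta}\,l(n^{1/2}(\hat\theta-\theta))\ge(1-o(1))\sup\{l(s):\mathcal I\,s'Qs\le2\rho L_n\}, \label{pw}
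\end{equation}
where the $o(1)$ term does not depend on $l$. For normal errors one can take $\ell_n=\infty$, so that the maximal scaled mean squared error is at least $(2-o(1))\lambda_{\max}(Q^{-1})\log(1/\alpha_n)$. If in addition $\log(1/\alpha_n)=o(n)$, this bound is attained by an estimator that, for each fixed $\theta$ and all large $n$, finds the support of $\theta$ with probability at least $1-\alpha_n$.
\end{theorem}

The ellipsoids in (\ref{pw}) exhaust $\R^k$, so Theorem 2.1 of Leeb and P\"otscher (2008) is a consequence.

\medskip
\textbf{Proof of Theorem \ref{pointwise}:} Let $\theta=-s/n^{1/2}$ and $v=\mathcal I\,s'Qs$. Let $\Lambda_n$ be the log-likelihood ratio of $P_{n,\theta}$ to $P_{n,0}$, with infinite values allowed. The model is locally asymptotically normal, also along convergent sequences $s_n$ (Koul and Wang (1984); see Leeb and P\"otscher (2008, Section 2)). By Le Cam's third lemma and compactness,
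\[
d_n(j)=\sup_{s:\,v\le2j}\ \sup_{x\ge1}\big|P_{n,\theta}(\Lambda_n>x)-P(N(v/2,v)>x)\big|\to0
\]
for each fixed $j$. Choose $\ell_n\to\infty$ so slowly that $d_n(\ell_n)\to0$. For $v\le2\rho L_n$, $x=(1+\rho)L_n/2$ and large $n$, Chebyshev's inequality gives
\[
P_{n,\theta}(\hat\theta\ne0)\le e^x\alpha_n+P_{n,\theta}(\Lambda_n>x)\le e^{-(1-\rho)L_n/2}+d_n(\ell_n)+\frac8{(1-\rho)^2L_n}\to0 .
\]
On $\{\hat\theta=0\}$ the loss is $l(s)$, which proves (\ref{pw}). For normal errors, $\Lambda_n$ is exactly $N(v_n/2,v_n)$ with $v_n=s'X'Xs/n=(1+o(1))v$ uniformly in $s$. Chebyshev's inequality then applies directly and no truncation is needed.

For attainment, take a point with the fewest nonzero coordinates in the level $1-\alpha_n$ chi-square confidence ellipsoid around $\hat\theta_{LS}$. The critical value is $(2+o(1))\log(1/\alpha_n)$, so $n|\hat\theta-\hat\theta_{LS}|^2\le(2+o(1))\lambda_{\max}(Q^{-1})\log(1/\alpha_n)$. This gives the asserted risk. The diameter of the ellipsoid tends to zero. For large $n$, if the ellipsoid contains $\theta$, the support of each of its points therefore contains that of $\theta$. The chosen point then has the same support as $\theta$. \done

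\section{The Price of Sparsity for Particular Designs}

We return to normal errors and condition (\ref{sparse}), and take the norm to be Euclidean. Limits refer to arbitrary sequences of problems. Every positive definite $\Sigma$ arises from some design once $n\ge k$, so we may describe designs through $\Sigma$.

\medskip
\noindent\textbf{Setup I: Moderate collinearity.} Put $p_i=\sigma_i^2/\trace(\Sigma)$ and $H=\sum_ip_i\log(1/(\alpha p_i))$.

\begin{corollary}\label{entropy}
If $1+\log\lambda_{\max}(C)=o(H)$, then
\[
R_\alpha=(2+o(1))(1-\alpha)\,H\,\trace(\Sigma).
\]
If also $\alpha\to0$, the Hodges estimator with thresholds $c_i=\sigma_i\{2\log(1/(\alpha p_i))\}^{1/2}$ attains this risk.
\end{corollary}

\textbf{Proof of Corollary \ref{entropy}:} Since $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, these thresholds belong to $\mathcal C_\alpha$. Hence $t^2\le2H$.

For the converse we use the paving theorem of Marcus, Spielman and Srivastava (2015) in the form given by Ravichandran and Srivastava (2017, Theorem 1). It states that, for a symmetric matrix with zero diagonal and operator norm at most one, and for $0<a<1$, the indices can be split into at most $18/a^2$ classes whose principal submatrices have largest eigenvalue below $a$. Apply this to $(I-C)/\lambda_{\max}(C)$ with $a=\rho/\lambda_{\max}(C)$, where $0<\rho<1$. We obtain a partition with $J\le18\lambda_{\max}(C)^2/\rho^2$ and $\delta^2\ge1-\rho$. The choice $\rho=1/2$ shows that $\kappa\le K(1+\log\lambda_{\max}(C))$.

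The derivation of (\ref{kraft}) is valid for any partition. Summing it over the classes and using the inequalities of Jensen and Minkowski, together with $\sum_ip_ib_i^2=t^2$, we find
\[
\log(3J)\ge\log\sum_ip_i\frac{e^{-u_i^2/2}}{\alpha p_i}\ge H-\frac12\sum_ip_iu_i^2\ge H-\frac12(1+t/\delta)^2 .
\]
As $\log(3J)=o(H)$ and $\rho$ is arbitrary, $t^2\sim2H$. Thus $\kappa=o(t^2)$, and (\ref{exact}) applies. The last assertion follows as in (\ref{hodges}). \done

For fixed $k$, $X'X/n\to Q>0$ and $\alpha\to0$, the corollary gives $R_\alpha\sim2\trace(Q^{-1})\log(1/\alpha)$. Passing from pointwise to uniform sparsity thus replaces the largest eigenvalue in Theorem~\ref{pointwise} by the trace. For an example with $k\to\infty$, let $X'X/n$ have entries $0.5^{|i-j|}$, the correlation pattern in the simulations of Fan and Li (2001) and Leeb and P\"otscher (2008). Its eigenvalues lie in $[1/3,3]$, so $\lambda_{\max}(C)$ is bounded and $H=\log(k/\alpha)+O(1)$. The ratio of $R_\alpha$ to the risk of least squares is then $(2+o(1))(1-\alpha)\log(k/\alpha)$.

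\medskip
\noindent\textbf{Setup II: A strong common factor.} Let $\Sigma=\rho\one\one'+(1-\rho)I$ with $0<\rho<1$ fixed, as in comparisons of many treatments with one control. Here $\lambda_{\max}(C)$ is of order $k$, but $\lambda_{\min}(C)=1-\rho$ keeps $\kappa$ bounded. By convexity and symmetry the best rectangle is a cube, so $t$ is the $1-\alpha$ quantile of $\max_i|U_i|$. The median of this maximum is $\{2(1-\rho)\log k\}^{1/2}+O(1)$. By Lemma~\ref{gauss}(a), $t$ exceeds the median by at most $2\{\log(1/\alpha)\}^{1/2}$. If $\log(1/\alpha)=o(\log k)$, Theorem~\ref{main} therefore gives
\[
R_\alpha=(2+o(1))(1-\alpha)(1-\rho)\,k\log k .
\]
The price is lower than in Setup I by the factor $1-\rho$, and no attempt to estimate the common factor can lower it further.

\medskip
\noindent\textbf{Setup III: A nearly singular design.} Since the result for $R_\alpha^\pm$ holds for all designs, one might suspect that $\kappa$ can be removed from Theorem~\ref{main} altogether. It cannot.

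\begin{proposition}\label{counter}
For all sufficiently large $k$ and every $0<\alpha\le1/2$ there is a design with $\trace(\Sigma)\le2k$ such that
\[
B^2\ge K^{-1}k\log k\qquad\text{and}\qquad R_\alpha\le Kk\{\log\log k+\log(1/\alpha)\}.
\]
\end{proposition}

For $\alpha=1/\log k$, avoiding false inclusions thus costs at most a multiple of $k\log\log k$. By Theorem~\ref{main}, avoiding wrong signs as well costs at least a multiple of $k\log k$.

\medskip
\textbf{Proof of Proposition \ref{counter}:} Let $r=\lceil\log_2k\rceil$. By comparison of volumes, the unit ball of $\R^r$ contains $k$ points at mutual distances of at least $1/2$. A small perturbation gives points $a_1,\dots,a_k$ in the ball, at mutual distances of at least $1/3$, whose $kr$ entries are algebraically independent over $\mathbb Q$. In particular, any $r$ of these points are linearly independent. Let $A$ have rows $a_i'$, and let $\Sigma=AA'+\nu^2I$. The number $0<\nu\le1$ will be taken small, depending on $A$ and $\alpha$ only.

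At least half of the optimal $c_i$ are at most $B(2/k)^{1/2}$. The maximum of the corresponding $U_i$ thus has median at most $B(2/k)^{1/2}$. By Sudakov's minoration and Gaussian concentration (Ledoux and Talagrand (1991, Chapter 3)), this median is at least $K^{-1}(\log k)^{1/2}$ for large $k$. This proves the first claim.

Put $s=\lceil8r^2\log k\rceil$. For $x\in\R^k$, let $\mathcal G(x)$ be the family of those sets $\{i:x_i=a_i'z\}$, $z\in\R^r$, that have at least $s$ elements. This family does not change if a vector in the range of $A$ is added to $x$. We claim that\footnote{This is a list-decoding property of a generic linear code; compare Brakensiek, Gopi and Makam (2023).}
\begin{equation}
\sum_{G\in\mathcal G(x)}\#G\le2k. \label{list}
\end{equation}
Any $r$ elements of a member determine its point $z$, so the number $M$ of members is at most $k^r$. Consider any $M'$ members. If an index $i$ lies in two of them, then $a_i'(z-\tilde z)=0$ for two distinct points $z,\tilde z$. One entry of $a_i$ is then a rational function of its other entries and of these points. If there are $e$ such indices, the field generated by the entries of $A$ and of the $M'$ points has transcendence degree at most $kr-e+M'r$. This degree is at least $kr$, and so $e\le M'r$.

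Let $n_j$ be the number of indices lying in at least $j$ members. For $2\le j\le M$, retain each member independently with probability $2/j$. Each of these $n_j$ indices lies in at least two retained members with probability at least $1/2$, because a binomial law with mean $2$ has median $2$. Taking expectations in $e\le M'r$ gives $n_j\le4Mr/j$. For $M\ge1$ it follows that
\[
\sum_G\#G=\sum_{j\ge1}n_j\le k+4Mr\log M\le k+\frac{Ms}2\le k+\frac12\sum_G\#G,
\]
which proves (\ref{list}).

Write $\beta=n^{1/2}\theta$ and $Y=n^{1/2}\hat\theta_{LS}=\beta+Ag+\nu\xi$, with independent standard normal vectors $g$ and $\xi$. For an index set $G$, let $A_G$ consist of the corresponding rows of $A$, and let $L_G$ be the subspace of all $x$ with $x_G$ in the range of $A_G$. Let $Y^*$ be the orthogonal projection of $Y$ onto the intersection of all $L_G$ within distance $\nu^{1/2}$ of $Y$. The distance to an intersection of subspaces and the largest of the distances to these subspaces are seminorms with the same kernel, and hence are equivalent. Only finitely many collections occur, so $|Y^*-Y|=O(\nu^{1/2})$. Here and below, implied constants depend only on $A$. Every $L_G$ contains the range of $A$, so $x=Y^*-Ag$ does not depend on $g$, and $\mathcal G(Y^*)=\mathcal G(x)$.

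Put $\tau=2+2\{\log(s/\alpha)\}^{1/2}$. Set $\hat\theta_i=0$ if $|Y_i|\le\tau$, or if $i$ belongs to some $G\in\mathcal G(Y^*)$ with $|Y_G|^2\le\tau^2\#G$. Otherwise set $\hat\theta_i=\hat\theta_{LS,i}$. By (\ref{list}), $|n^{1/2}\hat\theta-Y|^2\le3\tau^2k$. The risk is thus at most $6\tau^2k+4k$, which is of the asserted order.

It remains to verify (\ref{sparse}). Let $G_0=\{i:\theta_i=0\}$. If $\#G_0<s$, the probability of a false inclusion is at most $se^{-\tau^2/4}\le\alpha$. Suppose that $\#G_0\ge s$. For small $\nu$, the event $|\xi|\le\nu^{-1/2}$ has probability at least $1-\alpha/2$. Fix such a $\xi$. Then $Y$ is within $\nu^{1/2}$ of $L_{G_0}$, so $x_{G_0}=A_{G_0}z$ for some $z$. Since $|x-\beta|=O(\nu^{1/2})$, $\beta_{G_0}=0$ and $A_{G_0}$ is injective, we have $|z|=O(\nu^{1/2})$. The set $G=\{i:x_i=a_i'z\}$ contains $G_0$, belongs to $\mathcal G(Y^*)$, and does not depend on $g$. For small $\nu$,
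\[
|Y_G|\le|A_Gg|+|A_Gz|+|Y-Y^*|\le|A_Gg|+1 .
\]
The mean and the Lipschitz constant of $g\mapsto|A_Gg|$ are at most $(\#G)^{1/2}$. By Gaussian concentration, $|Y_G|^2>\tau^2\#G$ has conditional probability at most $e^{-(\tau-2)^2/2}\le\alpha/2$. Outside this event, $\hat\theta$ vanishes on $G_0$. \done

\section{Conclusion}

The maximal risk of a sparse estimator is governed by the cost of simultaneous inference. Under the design condition of Theorem~\ref{main}, an estimator that reliably discards irrelevant regressors must, somewhere in the parameter space, make an error about as large as the half-diagonal of the smallest confidence rectangle. Thresholding the least squares estimator at the edges of that rectangle does no worse under quadratic loss. Hodges' construction, the standard example of what sparsity does to maximal risk, is thus to first order also the best that a sparse estimator can do.

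The main theorem concerns normal errors, designs of full column rank, and risk maximized over all of $\R^k$. Its lower bounds carry over to any larger model, for instance one with unknown error variance or distribution. For designs with $\kappa$ at least of order $t^2$ we have determined $R^\pm_\alpha$ but not $R_\alpha$, and Proposition~\ref{counter} shows that the two can then differ by an unbounded factor.

\section{References}

\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T.~W. (1955): The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.

Borell, C. (1975): The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae} 30, 207--216.

Brakensiek, J., Gopi, S. \& V. Makam (2023): Generic Reed--Solomon codes achieve list-decoding capacity. \emph{Proceedings of the 55th ACM Symposium on Theory of Computing}.

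Brown, L.~D. \& M.~G. Low (1996): A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics} 24, 2524--2535.

Duchi, J.~C. \& F. Ruan (2021): A constrained risk inequality for general losses. \emph{Proceedings of AISTATS}; arXiv:1804.08116.

Fan, J. \& R. Li (2001): Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association} 96, 1348--1360.

Freyberger, J. \& Y. Rai (2018): Uniform confidence bands: characterization and optimality. \emph{Journal of Econometrics} 204, 119--130.

Koul, H.~L. \& W. Wang (1984): Local asymptotic normality of randomly censored linear regression model. \emph{Statistics \& Decisions}, Supplement Issue 1, 17--30.

Ledoux, M. \& M. Talagrand (1991): \emph{Probability in Banach Spaces}. Berlin: Springer.

Leeb, H. \& B.~M. P\"otscher (2008): Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{Journal of Econometrics} 142, 201--211; arXiv:0704.1466.

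Marcus, A.~W., Spielman, D.~A. \& N. Srivastava (2015): Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Annals of Mathematics} 182, 327--350.

Meinshausen, N., Maathuis, M.~H. \& P. B\"uhlmann (2011): Asymptotic optimality of the Westfall--Young permutation procedure for multiple testing under dependence. \emph{Annals of Statistics} 39, 3369--3391.

Micciancio, D. \& O. Regev (2007): Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM Journal on Computing} 37, 267--302.

Peikert, C. (2010): An efficient and parallel Gaussian sampler for lattices. \emph{Advances in Cryptology -- CRYPTO 2010}, 80--97.

P\"otscher, B.~M. (2009): Confidence sets based on sparse estimators are necessarily large. \emph{Sankhy\=a} 71-A, 1--18.

P\"otscher, B.~M. \& H. Leeb (2009): On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. \emph{Journal of Multivariate Analysis} 100, 2065--2082.

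Ravichandran, M. \& N. Srivastava (2017): Asymptotically optimal multi-paving. arXiv:1706.03737.

Song, Q. \& G. Cheng (2018): Optimal false discovery control of minimax estimator. arXiv:1812.10013.

Sudakov, V.~N. \& B.~S. Tsirelson (1978): Extremal properties of half-spaces for spherically invariant measures. \emph{Journal of Soviet Mathematics} 9, 9--18.

van der Pas, S. \& P. Gr\"unwald (2018): Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. \emph{Statistica Sinica} 28; arXiv:1408.5724.

Wu, X. \& X. Zhou (2019): On Hodges' superefficiency and merits of oracle property in model selection. \emph{Annals of the Institute of Statistical Mathematics} 71; arXiv:1608.03081.

Yang, Y. (2005): Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. \emph{Biometrika} 92, 937--950.

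\endgroup

\end{document}
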